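# On the Stability of Tensor Deflation and of All Equivariant Tensor Methods: A Random Tensor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the output of a decomposition method changes when a little fresh noise is added to an asymmetric spiked tensor. The only assumption on the method is that it commutes with orthogonal changes of basis, as Hotelling-type deflation does at every step. On two $\rho$-correlated noise tensors of side $N$, the mean squared overlap of the outputs is at most $C/(N(1-\rho)^3)$. For order $d\ge3$ and $N\to\infty$, the best possible value of $N$ times this overlap is exactly $(1+\rho^2)/(1-\rho^2)^3$, and it is attained by the leading singular vector of the unfolding. For low-rank signals with arbitrary correlations, stable methods begin to exist at the information-theoretic threshold for weak recovery. The main tool is an ultracontractive inequality for equivariant matrix functions of Gaussian tensors, valid in every dimension.

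## 1. INTRODUCTION

Tensor PCA [1] asks for the recovery of a low-rank array from a copy corrupted by Gaussian noise. For one spike, its statistical limits are well understood [2, 3]. A random matrix approach [4, 5] describes critical points of the likelihood by differentiating them with respect to the noise.

Seddik, Guillaud and Decurninge [6] applied this approach to Hotelling deflation with correlated spikes; see also [7, 8]. They assume a sequence of critical points with positive limiting alignments, and they observe that the initialization decides which sequence is found in practice. Their equations are therefore silent once a step is fitting noise. This raises a question behind the whole approach. Can some rule select components that depend stably on the data without any help from the signal? If not, reproducibility under perturbation is evidence of a signal, whichever method produced the components.

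The known answers concern particular rules. Chatterjee [9] showed that the top eigenvector of a GUE matrix is lost under noise of variance $\gg N^{-1/3}$. This was extended to Wigner matrices in [10] and to all eigenvectors in [11]. These proofs use spectral information that has no counterpart for a general tensor algorithm. In a different direction, [12] uses stability to derive lower bounds for estimation.

**Contribution:** We answer the question for all equivariant methods, with no condition on regularity, convergence or running time.

1. On pure noise, every such method is unstable beyond the scale $N^{-1/3}$ (Theorem 2.3).
2. We determine the optimal constant. The tensor SVD, which initializes the power iterations in [6], is asymptotically the most stable method (Theorem 2.7).
3. For an arbitrary signal, stability is bounded in terms of the energy that the Bayes estimator can recover. A converse holds for low-rank signals (Theorem 3.1).

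Our main inequality is a finite-dimensional counterpart of the free ultracontractivity of Bożejko and Biane [14, 15], which goes back to Haagerup [13] and is applied to random matrices in [16]. Those inequalities concern limiting operators. Ours applies to arbitrary measurable equivariant functions of the finite tensor.

**Notations:** $|\cdot|$ is the Euclidean (Frobenius) norm of any array. The operator and nuclear norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The mode-1 unfolding of $\mathcal T$ is $\mathcal T_{(1)}$. The standard Gaussian measure is $\gamma$. We put $\|F\|_w^2=\int|F|^2w\,d\gamma$ and omit the index when $w\equiv1$. The letters $C$ and $c_0$ denote positive absolute constants.

## 2. MODEL AND MAIN RESULTS

Let $d\ge2$, $n=\sum_in_i$ and $n_*=\min(n_1,n_2)$. We observe

$$\mathcal T=\mathcal S+\frac1{\sqrt n}\mathcal W\in\mathbb R^{n_1\times\cdots\times n_d},\tag{1}$$

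where $\mathcal W$ has i.i.d. standard Gaussian entries and $\mathcal S$ is any deterministic tensor. The model of [6] is $\mathcal S=\sum_{i\le r}\beta_i\,x_{i,1}\otimes\cdots\otimes x_{i,d}$. We state the results for the first mode.

**Definition 2.1.** A *method* is a measurable, possibly randomized, rule that maps a tensor to a unit vector $\hat u\in\mathbb R^{n_1}$. Let $A(\mathcal Y)$ be the mean of $\hat u\hat u^\top$ on the input $\mathcal Y/\sqrt n$. The method is *equivariant* if

$$A(g\cdot\mathcal Y)=g_1A(\mathcal Y)g_1^\top\quad\text{for all }g\in O(n_1)\times\cdots\times O(n_d).$$

Any step of Hotelling deflation is an example, whether it uses exact rank-one approximations or power iterations started from the tensor SVD. Ties can be broken after a uniformly random rotation. A randomly chosen factor of a least squares CP fit is another example.

**Resampling model:** Fix $\rho\in(0,1)$. Using independent copies $\mathcal Z',\mathcal Z''$ of $\mathcal W$, form

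$$\mathcal T'=\sqrt\rho\,\mathcal T+\sqrt{\tfrac{1-\rho}n}\,\mathcal Z',\qquad \mathcal T''=\sqrt\rho\,\mathcal T+\sqrt{\tfrac{1-\rho}n}\,\mathcal Z''.$$

Run the method on both tensors with independent internal randomness, and set

$$\operatorname{Stab}_\rho(\mathcal S)=\mathbb E\langle\hat u',\hat u''\rangle^2 .$$

When $\mathcal S=0$, the two inputs are noise tensors with correlation $\rho$.

Let $P_tF(W)=\mathbb E F(e^{-t}W+\sqrt{1-e^{-2t}}Z)$ be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component $F^{[k]}$ of degree $k$ by $e^{-kt}$. Hence it is compact on $L^2(\gamma)$, maps $L^2(\gamma)$ into the Sobolev space $H^1(\gamma)$, and satisfies $\partial P_t=e^{-t}P_t\partial$. Conditioning on $\mathcal T$ gives

$$\operatorname{Stab}_\rho(\mathcal S)=\mathbb E\,|P_tA(\sqrt n\,\mathcal T)|^2,\qquad t=\tfrac12\log\tfrac1\rho\ge\tfrac{1-\rho}2.\tag{2}$$

**Sketch of the analytical approach:** We bound the norm of $BP_s$, where $B$ is a smoothed equivariant projection of small rank. A commutator identity, modelled on the pull-through formula of quantum field theory, shows that the leading singular functions have small derivatives if this norm is large. Symmetry forces them to have large derivatives. An iteration in the manner of Nash [17] then gives ultracontractivity. The argument needs only the following structure.

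**Assumption 2.2.** $G=O(V_1)\times\cdots\times O(V_q)$, where $V_c=\mathbb R^{n_c}$ and $n_c\ge n_*$. The noise $W$ is standard Gaussian in a finite orthogonal sum $\mathcal E$ of tensor products of the $V_c$. No $V_c$ occurs more than $p$ times in one summand. Some element of $G$ acts as the identity on $\mathcal E$ and as $-I$ on $V_1$.

For (1), regard $\mathcal W$ as a list of $n_1\times n_2$ slices, and take $q=2$, $p=1$ and the element $(-I,-I)$. Tuples of GOE matrices and symmetric tensors of even order are also covered, by symmetrization. The sign condition cannot be dropped: the normalized partial trace of a symmetric tensor of order three is stable.

Under Assumption 2.2, a function $F:\mathcal E\to\mathbb R^{n_1\times n_1}$ is called equivariant if $F(gW)=g_1F(W)g_1^\top$ for all $g\in G$.

**Theorem 2.3.** *Under Assumption 2.2, every equivariant $F$ satisfies*

$$\|P_tF\|^2\le\frac{Cp}{n_*t^3}\,\mathbb E\|F\|_*^2,\qquad0<t\le1.\tag{3}$$

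*In particular, every equivariant method for (1) satisfies*

$$\operatorname{Stab}_\rho(0)\le\frac{C}{n_*(1-\rho)^3}.\tag{4}$$

We prove two lemmas in a weighted form, which Section 3 will need. Let $0<s\le1$. Call a smooth $G$-invariant probability density $w$ with respect to $\gamma$ *$s$-admissible* if it is bounded above and away from zero, and if everywhere

$$|\nabla\log w|^2\le\frac{n_*s^2}{128p},\qquad|\nabla\log P_sw|^2\le\frac{n_*s^2}{128p}.$$

The density $w\equiv1$ is admissible for every $s$.

**Lemma 2.4.** *Let $w$ be $s$-admissible. Let $\Pi$ be equivariant and symmetric with $|\Pi|\le b$, and put $B=P_s\Pi$. Then every $v:\mathcal E\to V_1$, equivariant or not, satisfies*

$$\|BP_sv\|_w\le6b\sqrt{\frac p{n_*s^3}}\;\|v\|_{P_sw}.$$

*Proof.* Put $f=\sqrt w$, $h=\sqrt{P_sw}$, $K=fP_sh^{-1}$ and $M=BK$, acting on $L^2(\gamma;V_1)$. Jensen's inequality gives $\|K\|\le1$. We must bound $\sigma=\|M\|$. Since $\sigma\le b$, we may assume $n_*\ge16$ and $\sigma>0$.

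Let $\mathcal V$ be the eigenspace of $MM^*$ for $\sigma^2$. By compactness it is nonzero and finite-dimensional. It is contained in $H^1$, and it is invariant under the representation

$$\pi(g)v(W)=g_1v(g^{-1}W).$$

The formula $\nabla B=(e^{2s}-1)^{-1/2}\,\mathbb E[Z\otimes\Pi(e^{-s}W+\sqrt{1-e^{-2s}}Z)]$, Bessel's inequality and admissibility give

$$|\nabla B|^2\le\beta^2:=\frac{b^2}{2s},\qquad|\nabla\log f|^2,\ |\nabla\log h|^2\le\Lambda^2:=\frac{n_*s^2}{512p}.$$

*Step 1: an upper bound on derivatives.* Fix $c$. Each occurrence of $V_c$ in a summand of $\mathcal E$ lets us write the coordinates of that summand as $W_{l\alpha}$. Here $l\le n_c$, and $\alpha$ records the occurrence and the other indices. Each coordinate appears at most $p$ times in this list.

For a list $F=(F_l)_{l\le n_c}$ of vector fields, define $(\operatorname{div}F)_\alpha=\sum_l\partial_{l\alpha}F_l$. Our operators act on lists entry by entry, with unchanged norms.

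Let $\mathfrak d$ be either $\nabla$ or $p^{-1/2}\operatorname{div}$. For a scalar or matrix function $H$, put $C_HF=\mathfrak d(HF)-H\mathfrak dF$. By Cauchy–Schwarz, $|C_HF|\le|\nabla H||F|$ pointwise. For scalar $H$, the map $C_H$ commutes with multiplication by $B$. Therefore

$$\begin{aligned}\mathfrak dMF&=e^{-s}M(\mathfrak dF-C_{\log h}F)+C_{\log f}MF+C_BKF,\\ \mathfrak dM^*F&=e^{-s}M^*(\mathfrak dF+C_{\log f}F)-C_{\log h}M^*F+e^{-s}K^*C_BF.\end{aligned}$$

Both expressions have norm at most $e^{-s}\sigma\|\mathfrak dF\|+(\beta+2\Lambda\sigma)\|F\|$.

Suppose that all $F_l\in\mathcal V$ and $\|F\|=1$. Then $F'=M^*F/\sigma$ has norm one, lies in $H^1$, and satisfies $MF'=\sigma F$. The finite number $m=\max(\|\mathfrak dF\|,\|\mathfrak dF'\|)$ thus obeys $m\le e^{-s}m+\beta/\sigma+2\Lambda$. Since $1-e^{-s}\ge s/2$,

$$\|\nabla F\|^2\le a^2,\qquad\|\operatorname{div}F\|^2\le pa^2,\qquad a^2:=\frac{4b^2}{s^3\sigma^2}+\frac{n_*}{16p}.\tag{5}$$

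If $c=1$, regard $F$ as the square matrix with columns $F_l$. From $F=BKF'/\sigma$ we also obtain

$$\mathbb E(\operatorname{tr}F)^2\le b^2/\sigma^2.\tag{6}$$

*Step 2: infinitesimal rotations.* Let $E_{kl}=e_ke_l^\top-e_le_k^\top$ act on $V_c$. The corresponding generator of $\pi$ is

$$J_{kl}=1_{c=1}E_{kl}-R_{kl},\qquad R_{kl}=\sum_\alpha(W_{l\alpha}\partial_{k\alpha}-W_{k\alpha}\partial_{l\alpha}).$$

Gaussian integration by parts gives

$$\sum_{k,l}\mathbb E\langle F_l,R_{kl}F_k\rangle=\|\operatorname{div}F\|^2-\sum_{k,l,\alpha}\mathbb E\langle\partial_{k\alpha}F_l,\partial_{l\alpha}F_k\rangle.$$

To justify this on $\mathcal V$, apply it to Hermite truncations, which commute with $\pi$, and pass to the limit in $H^1$.

The last sum is at most $p\|\nabla F\|^2$ in absolute value. When $c=1$,

$$-\sum_{k,l}\langle F_l,E_{kl}F_k\rangle=(\operatorname{tr}F)^2-\operatorname{tr}(F^2)\le(\operatorname{tr}F)^2+|F|^2.$$

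Now $J_{lk}=R_{kl}-1_{c=1}E_{kl}$. By (5) and (6), every list in $\mathcal V$ satisfies

$$\sum_{k,l}\mathbb E\langle F_l,J_{lk}F_k\rangle\le\Big(2pa^2+\frac{b^2}{\sigma^2}+1\Big)\|F\|^2.\tag{7}$$

*Step 3: the lower bound from symmetry.* We claim that

$$\frac{n_*-2}2\le2pa^2+\frac{b^2}{\sigma^2}+1.\tag{8}$$

Suppose first that, for some $c$ and some $v\in\mathcal V$, the vectors $J_{lj}v$ are not all zero. We have $\sum_k[J_{lk},J_{kj}]=(n_c-2)J_{lj}$. By antisymmetry in $(l,j)$,

$$\sum_{j,k,l}\mathbb E\langle J_{lj}v,J_{lk}J_{kj}v\rangle=\frac12\sum_{j,k,l}\mathbb E\langle J_{lj}v,[J_{lk},J_{kj}]v\rangle=\frac{n_c-2}2\sum_{j,l}\|J_{lj}v\|^2.$$

Apply (7) to each list $(J_{lj}v)_l$ and sum over $j$. This gives (8).

Otherwise the identity component of $G$ acts trivially on $\mathcal V$. Then some unit $v\in\mathcal V$ satisfies $\pi(g)v=\prod_c\det(g_c)^{\epsilon_c}v$ for all $g$, with $\epsilon_c\in\{0,1\}$. The element in Assumption 2.2 sends $v$ to $-v$, so $\epsilon_c=1$ for some $c$.

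Each coordinate $v_i$ is therefore odd under the reflection of the $l$-th axis of $V_c$, for at least $n_c-1$ values of $l$. Every Hermite monomial of $v_i$ must involve all these indices, so its degree is at least $(n_c-1)/p$. By (5), $n_c-1\le p\|\nabla v\|^2\le pa^2$, and (8) holds again.

Substituting $a^2$ in (8) and using $n_*\ge16$ gives $n_*/4\le9pb^2/(s^3\sigma^2)$. ∎

**Lemma 2.5.** *Let $w$ be $s$-admissible and let $F$ be equivariant, with $z^2=\int\|F\|_*^2\,P_sw\,d\gamma<\infty$. Then*

$$\|P_sF\|_w\le\max\Big(0.8\,\|F\|_{P_sw},\ 480\,z\sqrt{\frac p{n_*s^3}}\Big).$$

*Proof.* Put $x=\|P_sF\|_w$, $y=\|F\|_{P_sw}$ and $m=n_*s^3/(3600p)$. Let $\Pi$ project onto the left singular vectors of $F$ whose singular values exceed $\|F\|_*/m$. Then $\Pi$ is equivariant and

$$|\Pi|^2\le m,\qquad|(I-\Pi)F|^2\le\|F\|_*^2/m.$$

With $B=P_s\Pi$, Lemma 2.4 applied to each column gives $\|BP_sF\|_w\le y/10$.

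Let $W\sim w\gamma$ and $W'=e^{-s}W+\sqrt{1-e^{-2s}}Z$, so that $W'\sim(P_sw)\gamma$. Then $(I-B)P_sF$, evaluated at $W$, is the conditional mean given $W$ of

$$(I-\Pi(W'))\big(P_sF(W)-F(W')\big)+(I-\Pi(W'))F(W').$$

Since $\mathbb E|P_sF(W)-F(W')|^2=y^2-x^2$, we obtain

$$x\le y/10+\sqrt{y^2-x^2}+z/\sqrt m.$$

If $x>0.8y$, the first two terms sum to at most $7x/8$. Hence $x\le8z/\sqrt m$. ∎

*Proof of Theorem 2.3.* Assume $z^2=\mathbb E\|F\|_*^2<\infty$. The semigroup does not increase this quantity. Let $m=\sup_{0<t\le1}t^{3/2}\|P_tF\|$, which is finite. Apply Lemma 2.5 to $P_{0.9t}F$ with $w\equiv1$ and $s=t/10$. Since $0.8\cdot0.9^{-3/2}<0.94$,

$$m\le\max\big(0.94\,m,\ Cz\sqrt{p/n_*}\big).$$

This proves (3). For (4), use (2) and $\|A\|_*=1$. ∎

The dual statement is a Haagerup inequality in finite dimension.

**Corollary 2.6.** *Every equivariant polynomial $Q$ of degree at most $k$ satisfies*

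$$\mathbb E\|Q\|_{op}^2\le Cp(k+1)^3\,\mathbb E|Q|^2/n_*.$$

*Proof.* Let $\Pi$ project onto the top eigenspace of $Q^\top Q$, and put $F=Q\Pi/\operatorname{tr}\Pi$. Then $\|F\|_*=\|Q\|_{op}$ and $\langle F,Q\rangle=\|Q\|_{op}^2$. For $t=1/(k+1)$, write $Q=P_t\tilde Q$ with $\|\tilde Q\|\le e\|Q\|$. Then $\mathbb E\|Q\|_{op}^2\le e\|P_tF\|\|Q\|$, and (3) concludes. ∎

**The most stable method:** We return to (1) and use the symmetry of all $d$ modes. Let

$$X=\frac{\mathcal W_{(1)}\mathcal W_{(1)}^\top-n_2\cdots n_d\,I}{\sqrt{n_1n_2\cdots n_d}}.$$

**Theorem 2.7.** *Fix $d\ge3$ and $\rho\in(0,1)$. Let $n\to\infty$ with all ratios $n_i/n$ bounded away from zero. Every sequence of equivariant methods satisfies*

$$\limsup\ n_1\operatorname{Stab}_\rho(0)\le\sum_{\ell\ge0}(\ell+1)^2\rho^{2\ell}=\frac{1+\rho^2}{(1-\rho^2)^3}.\tag{9}$$

*For the leading left singular vector of $\mathcal T_{(1)}$, the quantity $n_1\operatorname{Stab}_\rho(0)$ converges to this value. Conversely, convergence to this value forces $|\mathbb E\,\hat u^\top X\hat u|\to2$, where $\hat u$ is the output on $\mathcal W/\sqrt n$.*

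In particular, the exponent $3$ in (4) is optimal.

*Proof.* We expand in tensor networks, in the spirit of [18]. Write $\tau=n_1^{-1}\operatorname{tr}$.

*Step 1: diagrams.* A diagram $\Gamma$ has $k\ge0$ vertices, a left terminal and a right terminal. Each vertex meets one edge of each colour $1,\dots,d$. Each terminal meets one edge, of colour 1. Define

$$D_\Gamma(i,j)=n_1^{1/2}\prod_{\text{edges }e}n_{c(e)}^{-1/2}\ \sum\ :\!\prod_{\text{vertices }v}W_{\iota(v)}\!:\,.$$

The sum runs over labellings of each edge $e$ by an index at most $n_{c(e)}$, with labels $i,j$ at the terminals. Here $\iota(v)$ lists the labels at $v$, and the colons denote the Wick product.

The diagram without vertices gives $I$, and all other diagrams have mean zero. Invariant tensors of an orthogonal group are spanned by perfect matchings [19]. Hence the degree-$k$ Hermite component of an equivariant function is a linear combination of the $D_\Gamma$ with $k$ vertices.

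Let $U$ consist of one terminal and $u$ vertices. The number of edges of colour $c$ leaving $U$ has the parity of $u+1_{c=1}$. So at least one edge leaves $U$. If only one does, then, because $d\ge3$, $u$ is even and the edge has colour 1.

The terminals therefore lie in the same component. The bridges that separate them have colour 1, and cut this component into an ordered list of *blocks*, each with a positive even number of vertices. Up to isomorphism, a diagram is thus a pair $(\Delta,\omega)$. Here $\Delta$ is the union of the components without terminals, and $\omega$ is a word in the alphabet of blocks.

A word of length $\ell$ has at least $2\ell$ vertices. Write $D_\omega$ for $D_{(\emptyset,\omega)}$, and $\omega^*$ for the word with its terminals exchanged, so that $D_{\omega^*}=D_\omega^\top$. There is just one block $\mathsf b$ with two vertices, and $D_{\mathsf b}=X$.

*Step 2: products.* By Wick's formula, $D_\Gamma D_{\Gamma'}$ is a sum over partial matchings between the vertices of $\Gamma$ and those of $\Gamma'$. Match also the right terminal of $\Gamma$ with the left terminal of $\Gamma'$. Let $U,U'$ be the two matched sets.

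Joining edges of equal colour at matched pairs produces alternating cycles and paths. The paths are the edges of a new diagram $\Gamma''$. The coefficient of $D_{\Gamma''}$ is

$$n_1^{1/2}\prod_{\text{cycles}}n_c^{\,1-\mathrm{length}/2}\prod_{\text{paths}}n_c^{-(\mathrm{length}-1)/2},$$

where $c$ is the colour of the cycle or path.

Some edge leaves $U$, and it lies on a path of length at least two. So the coefficient is $O(n^{-1/2})$ unless all cycles have length two, one path has length two, and all other paths have length one. This exceptional case occurs exactly when a single edge leaves each of $U,U'$ and the matching is an isomorphism of the induced coloured graphs. That edge has colour 1, so the coefficient is then exactly 1.

Write $\simeq$ for equality up to a bounded number of diagram matrices with coefficients $O(n^{-1/2})$. This relation is preserved by multiplication by diagram matrices. An isomorphism of connected coloured graphs of this kind is determined by the image of one terminal. Therefore

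$$D_\omega D_{\omega'}\simeq\sum_{\omega=\xi\eta,\ \omega'=\eta^*\xi'}D_{\xi\xi'},\qquad D_{(\Delta,\emptyset)}D_\omega\simeq D_{(\Delta,\omega)}.\tag{10}$$

Also, $\mathbb E\tau(D_\Gamma D_{\Gamma'}^\top)$ tends to the number of isomorphisms from $\Gamma$ to $\Gamma'$. Define scalars $z_\Delta$ by $D_{(\Delta,\emptyset)}=|\operatorname{Aut}\Delta|^{1/2}z_\Delta I$. The $z_\Delta$ are asymptotically orthonormal in $L^2(\gamma)$.

On the Hilbert space with orthonormal basis indexed by words, let $\mathfrak m_\omega$ be left multiplication by $\omega$ under the rule (10). Let $a$ be finitely supported on words of length $\ell$. Split $\sum a_\omega\mathfrak m_\omega$ into $\ell+1$ parts according to the length of $\eta$. Each part acts as the matrix $(a_{\xi\eta})$ tensored with an identity, so its norm is at most $|a|$. This is the argument of [13, 14].

Iterating (10) now shows that if $H=\sum a_\omega D_\omega$ is symmetric and $|a|\le1$, then

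$$\limsup\ \mathbb E\tau(H^{2j})\le(\ell+1)^{2j}\quad\text{for all }j\ge1.$$

Since $(x-\kappa)_+^2\le\kappa^{2-2j}x^{2j}$, it follows that

$$\mathbb E\tau\big((H-\kappa)_+^2\big)\to0\quad\text{for every }\kappa>\ell+1.\tag{11}$$

*Step 3: the upper bound.* Let $t$ be as in (2). Fix $0<s<\min(t,1)$ and an integer $k_0\ge2$. The matrix $B=P_sA$ is positive semidefinite with trace one. By Theorem 2.3, $n_1\|B\|^2\le C_s$ for a constant $C_s$ independent of $n$.

Put $v_\omega=\langle B,D_\omega\rangle$. Let $v^{(\ell)}$ be the random vector of the $v_\omega$ over words of length $\ell$ with at most $k_0$ vertices. For a fixed unit vector $a$, let $H$ be the symmetric part of $\sum a_\omega D_\omega$. Then

$$\langle a,v^{(\ell)}\rangle=\langle B,H\rangle\le\kappa+|B|\,|(H-\kappa)_+|.$$

For $\kappa>\ell+1$, the last product tends to zero in $L^1$, by (11) and Cauchy–Schwarz. Taking finite nets of unit vectors $a$ gives $(|v^{(\ell)}|-\ell-1)_+\to0$ in probability. Corollary 2.6, applied to $D_\omega D_\omega^\top$, shows that $\mathbb Ev_\omega^4$ is bounded. Hence

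$$\limsup\ \mathbb E|v^{(\ell)}|^2\le(\ell+1)^2.\tag{12}$$

By Steps 1 and 2, for each fixed $k$,

$$n_1\|B^{[k]}\|^2=\sum_{(\Delta,\omega)\text{ with }k\text{ vertices}}(\mathbb Ez_\Delta v_\omega)^2+o(1).$$

Put $\rho_s=e^{-2(t-s)}$. Multiply by $\rho_s^k$ and sum over $k\le k_0$. We use $k\ge2\ell$, Bessel's inequality for the $z_\Delta$, and (12). The degrees above $k_0$ contribute at most $C_s\rho_s^{k_0}$. Thus

$$n_1\|P_tA\|^2\le\sum_{\ell\ge0}(\ell+1)^2\rho_s^{2\ell}+C_s\rho_s^{k_0}+o(1).\tag{13}$$

Letting $n\to\infty$, then $k_0\to\infty$, then $s\to0$ proves (9).

Every diagram with $\ell=1$ other than $\mathsf b$ has at least four vertices. We may therefore subtract $(\rho_s^2-\rho_s^4)\big(4-(\mathbb Ev_{\mathsf b})^2\big)$ from the right side of (13). Moreover $\mathbb Ev_{\mathsf b}=e^{-2s}\,\mathbb E\hat u^\top X\hat u$, and $(\mathbb Ev_{\mathsf b})^2\le4+o(1)$ by (12). The same limits prove the converse assertion.

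*Step 4: equality.* Let $\hat u$ be the top eigenvector of $X$. We have $\lambda_{\max}(X)\to2$ in probability. The lower bound follows from the semicircle law for $X$ [20]. The upper bound follows from the estimate [21]

$$\mathbb P\big(\|\mathcal W_{(1)}\|_{op}>\sqrt{n_1}+\sqrt{n_2\cdots n_d}+x\big)\le e^{-x^2/2}.$$

Define $U_0=1$, $U_1=x$ and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. By (10), $D_{\mathsf b^\ell}\simeq U_\ell(X)$. Corollary 2.6 controls the error in operator norm and provides uniform integrability. Hence $\mathbb E\langle A,D_{\mathsf b^\ell}\rangle\to U_\ell(2)=\ell+1$.

The matrix $D_{\mathsf b^\ell}$ has pure Hermite degree $2\ell$ and squared $L^2$ norm $(1+o(1))n_1$. So $\liminf n_1\|A^{[2\ell]}\|^2\ge(\ell+1)^2$. Summing with the weights $\rho^{2\ell}$ completes the proof. ∎

**Particular case of Hotelling deflation:** Let $\mathcal T_1=\mathcal T$ and $\mathcal T_{i+1}=\mathcal T_i-\hat\lambda_i\hat u_{i,1}\otimes\cdots\otimes\hat u_{i,d}$, with any equivariant rank-one solver.

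**Corollary 2.8.** *Let $\mathcal S=0$. For any number $k$ of steps, the runs on $\mathcal T'$ and $\mathcal T''$ satisfy*

$$\frac1k\sum_{i\le k}\mathbb E\max_{j\le k}\langle\hat u'_{i,1},\hat u''_{j,1}\rangle^2\le\frac{Ck}{n_*(1-\rho)^3}.$$

*If the solver is deterministic, $n_*\ge C$ and $A=\hat u_{i,1}\hat u_{i,1}^\top$ belongs to $H^1(\gamma)$, then $\mathbb E|\nabla A|^2\ge c_0n_*^{1/3}$.*

*Proof.* Bound the maximum by the sum, and apply (4) to the method that returns a uniformly chosen step. For the second claim, use $1-\|P_tA\|^2\le2t\|\nabla A\|^2$ and (3), with $t$ a large multiple of $n_*^{-1/3}$. ∎

Thus, for fixed $\rho$ and $k=o(n_*)$, no relabelling reconciles the two runs. Also, on pure noise, no equivariant selection of critical points has Sobolev norm of order one. An analysis that relies on such a selection cannot be extended to $\mathcal S=0$ by a better choice of solver.

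## 3. Stability and signal recovery

Let $g$ be uniform on $O(n_1)\times\cdots\times O(n_d)$. Define the *recoverable energy*

$$\mathcal R(\mathcal S)=\mathbb E\,\Big|\,\mathbb E\big[g\cdot\mathcal S\ \big|\ g\cdot\mathcal S+\mathcal W/\sqrt n\big]\Big|^2 .$$

Then $|\mathcal S|^2-\mathcal R(\mathcal S)$ is the minimum mean squared error of a statistician who knows the signal up to its orientation. In the model of [6], this statistician knows all weights and correlations. Weak recovery means that $\mathcal R$ stays bounded away from zero.

**Theorem 3.1.** *Let $\mathcal S$ be arbitrary, and suppose that*

$$u:=\frac{1+n\mathcal R(\mathcal S)}{n_*(1-\rho)^3}\le1.$$

*Then every equivariant method satisfies*

$$\operatorname{Stab}_\rho(\mathcal S)\le Cu\log^3(e/u).\tag{14}$$

*Conversely, if $\mathcal S\ne0$ and $\mathcal S_{(1)}$ has rank at most $r$, then for each $\rho$ some equivariant method satisfies*

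$$\operatorname{Stab}_\rho(\mathcal S)\ge\frac1r\left(\frac{\mathcal R(\sqrt\rho\,\mathcal S)}{\rho|\mathcal S|^2}\right)^2.\tag{15}$$

Suppose that $r$, $|\mathcal S|$ and $n/n_*$ are bounded. If $\mathcal R(\mathcal S)\to0$, every equivariant method has vanishing stability at every fixed $\rho<1$. If $\theta\mathcal S$ is weakly recoverable for some $\theta<1$, some method has nonvanishing stability at $\rho=\theta^2$. The two thresholds in signal strength therefore coincide, for every pattern of correlations.

To pass from noise to signal, we need an exponential form of Theorem 2.3.

**Proposition 3.2.** *Under Assumption 2.2, let $A$ be equivariant with $\|A\|_*\le1$. Let $0<t\le1$ and $m=n_*t^3/p$. For every integer $L\ge1$,*

$$\gamma\Big(|P_tA|^2>2(0.64)^L+\frac{CL^3}m\Big)\le\exp\Big(1-\frac m{1024L^2}\Big).$$

*Proof.* Let $\Omega$ be the event in question, which is $G$-invariant. Write $\gamma(\Omega)=e^{-H}$. Suppose, for a contradiction, that $H+1<m/(1024L^2)$.

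For $\theta>0$, put $h_\theta=P_\theta1_\Omega$ and $w_\theta=(1+e^Hh_\theta)/2$. The $w_\theta$ are invariant probability densities, and $P_sw_\theta=w_{\theta+s}$.

By Jensen's inequality, the conditional mean of a standard Gaussian vector on an event of probability $h$ has norm at most $\sqrt{2\log(1/h)}$. Hence $|\nabla h_\theta|^2\le h_\theta^2\log(1/h_\theta)/\theta$. With $y=e^Hh_\theta$, this gives

$$|\nabla\log w_\theta|^2\le\Big(\frac y{1+y}\Big)^2\,\frac{H-\log y}\theta\le\frac{H+1}\theta.$$

So $w_\theta$ is $s$-admissible for $s=t/(2L)$ and every $\theta\ge t/2$.

Put $x_j=\|P_{js}A\|_{w_{t-js}}$ for $0\le j\le L$. We have $x_0\le1$, and $L$ applications of Lemma 2.5 give

$$x_L^2\le\max\big(0.64^L,\ 8\cdot480^2L^3/m\big).$$

On the other hand, reversibility and Jensen's inequality give

$$x_L^2\ge\frac{e^H}2\int_\Omega P_{t/2}\big(|P_{t/2}A|^2\big)\,d\gamma\ge\frac12\,\mathbb E\big[\,|P_tA|^2\ \big|\ \Omega\,\big].$$

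For $C=16\cdot480^2$, these bounds contradict the definition of $\Omega$. ∎

*Proof of Theorem 3.1.* Let $\nu$ be the law of $\mathcal Y=\sqrt n\,g\cdot\mathcal S+\mathcal W$. Its density $\phi$ with respect to $\gamma$ satisfies $\nabla\log\phi=\sqrt n\,\mathbb E[g\cdot\mathcal S\mid\mathcal Y]$. The Gaussian logarithmic Sobolev inequality [22] gives

$$\operatorname{KL}(\nu\|\gamma)\le\tfrac12\mathbb E_\nu|\nabla\log\phi|^2=\tfrac n2\,\mathcal R(\mathcal S).$$

Since $|P_tA|^2$ is invariant, (2) reads $\operatorname{Stab}_\rho(\mathcal S)=\mathbb E_\nu|P_tA|^2$. Put $t_0=(1-\rho)/2$ and apply Proposition 3.2 to $P_{t-t_0}A$ at time $t_0$. Thus $m=n_*(1-\rho)^3/8$.

Let $\Omega$ be the exceptional event and $\kappa=m/(1024L^2)$. The variational formula for relative entropy yields

$$\kappa\,\nu(\Omega)\le\operatorname{KL}(\nu\|\gamma)+\log\int e^{\kappa1_\Omega}\,d\gamma\le\tfrac n2\,\mathcal R(\mathcal S)+2.$$

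As $|P_tA|\le1$, we obtain $\operatorname{Stab}_\rho(\mathcal S)\le2(0.64)^L+CL^3u$. The choice $L=\lceil3\log(e/u)\rceil$ proves (14).

For (15), put $\mathcal S'=\sqrt\rho\,\mathcal S$. The tensor $\mathcal T'$ has the law (1) with signal $\mathcal S'$. Let $\hat{\mathcal S}$ be the posterior mean for the prior $g\cdot\mathcal S'$. It is equivariant, so on the input $\mathcal T'$,

$$\mathbb E|\hat{\mathcal S}|^2=\mathbb E\langle\hat{\mathcal S},\mathcal S'\rangle=\mathcal R(\mathcal S').$$

Set $A=\hat{\mathcal S}_{(1)}\hat{\mathcal S}_{(1)}^\top/|\hat{\mathcal S}|^2$, with $A=I/n_1$ when $\hat{\mathcal S}=0$. The method draws a vector from an eigenbasis of $A$ with probability equal to its eigenvalue.

Let $\Pi$ project onto the column space of $\mathcal S_{(1)}$. Then

$$\langle\hat{\mathcal S},\mathcal S'\rangle\le|\mathcal S'|\,|\hat{\mathcal S}|\sqrt{\operatorname{tr}\Pi A}.$$

Cauchy–Schwarz gives $\mathbb E\operatorname{tr}\Pi A\ge\mathcal R(\mathcal S')/|\mathcal S'|^2$. Finally, by Jensen's inequality,

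$$\operatorname{Stab}_\rho(\mathcal S)\ge|\mathbb EA|^2\ge(\mathbb E\operatorname{tr}\Pi A)^2/r.\qquad∎$$

## 4. Conclusion

Orthogonal symmetry alone limits the stability of tensor decomposition. On pure noise, no equivariant method is asymptotically more stable than the tensor SVD. With a signal, a stable output is possible only when part of the signal can be recovered.

These results have limits. They assume Gaussian noise, and they do not cover two runs that share a fixed starting vector, since this breaks equivariance. Stability certifies that the data contain a recoverable signal, but not that the particular output is aligned with it. We also do not know whether the logarithm in (14) can be removed.
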